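# POINTWISE CONVERGENCE OF REGULAR LAGRANGE MULTIPLIERS FOR REGULARIZED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavrentiev regularization of a pointwise state constraint replaces the measure-valued Lagrange multiplier by functions $\mu_\varepsilon$. We determine their limit as functions, for a linear-quadratic elliptic Neumann problem with unconstrained distributed control and a continuous state bound, in any dimension. The desired control may be any $L^2$-function whose image under the differential operator is a measure. The $\mu_\varepsilon$ converge in measure to the density of the absolutely continuous part of the multiplier, and almost everywhere on the set where this density is positive. No condition on the active set is needed. We also show that an $L^p$-multiplier guarantees convergence in $L^p$ exactly for $p=1$ and, for vanishing desired control, boundedness in $L^p$ exactly for $p=1$ and $p=2$.

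**Key words.** Optimal control, elliptic equations, pointwise state constraints, Lavrentiev regularization, regular Lagrange multipliers, Lebesgue decomposition.

**AMS subject classifications.** 49K20, 49N10, 35J86, 28A15

**1. Introduction.** This paper is concerned with the regularization of a state constraint $y\ge y_c$ by the mixed constraint
$$y(x)+\varepsilon u(x)\ge y_c(x),$$
proposed by Meyer, Rösch and Tröltzsch [10]. The multiplier $\bar\mu$ of the pure constraint is a measure, see Casas [3], while the mixed constraint has a multiplier $\mu_\varepsilon\in L^2$. Its values $\mu_\varepsilon(x)$ enter active set strategies and are plotted in numerical studies. We ask whether these values converge as $\varepsilon\downarrow0$, and what they say about $\bar\mu$.

Convergence of the controls was shown in [10], and error estimates are due to Cherednichenko, Krumbiegel and Rösch [5], among others. For the multipliers, the closest result known to us is the weak-\* convergence $\mu_\varepsilon\to\bar\mu$ proved by Hinze and Meyer [8]. We refer to Hintermüller and Kunisch [7] for weak convergence of Moreau–Yosida multipliers. The structure of $\bar\mu$ itself was studied by Bergounioux and Kunisch [1], who split it into an $L^2$-part and an interface measure under conditions on the active set, and by Casas, Mateos and Vexler [4].

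Under the assumptions of section 3, we show that the regularization recovers the Lebesgue decomposition $\bar\mu=g\,dx+\mu_s$. Namely,
$$\mu_\varepsilon\to g\ \text{ a.e. on }\{g>0\}\text{ and in measure on }\Omega,\qquad \|\mu_\varepsilon-g\|_{L^1(\Omega)}\to\mu_s(\bar\Omega),$$
see Theorems 5.1 and 5.2. The underlying variational inequality is of fourth order, so the comparison principle of the classical obstacle problem is not available. Section 6 treats the additional constraint $u\ge0$ for $N\le3$, on the set where the optimal control is positive. Section 7 determines the spaces $L^p$ that the regularization preserves.

**2. An introductory example.** In the second test problem of [10], posed on the unit square, the multiplier is
$$\bar\mu=\chi_{\{x_1>1/2\}}\,dx+\mu_s,$$
where $\mu_s$ is the length measure on the segment $\{x_1=1/2\}$. One expects $\mu_\varepsilon$ to consist of a plateau of height one and a thin ridge.

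Weak-\* convergence does not imply this. It allows the plateau to be replaced by a function oscillating between 0 and 2, or by a comb of spikes that tends to zero almost everywhere. Our results exclude both. Here they give $L^1$-convergence away from the segment and $\|\mu_\varepsilon-\chi_{\{x_1>1/2\}}\|_{L^1}\to1$. They apply equally if the active set has no interior points or the support of $\mu_s$ is all of $\bar\Omega$.

**3. A class of state constrained problems and its multipliers.** Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain, and let $0\le c\in L^\infty(\Omega)$, $c\not\equiv0$. We denote by $A$ the operator $-\Delta+c$ in $L^2(\Omega)$ with homogeneous Neumann condition, and set $G=A^{-1}$. We consider
$$(Q_\varepsilon)\quad\begin{cases}\text{minimize}& f(u)=\frac12\|Gu-y_d\|^2+\frac\kappa2\|u-u_d\|^2\\ \text{subject to}& Gu+\varepsilon u\ge y_c\quad\text{a.e. in }\Omega\end{cases}$$
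for $0<\varepsilon\le1$, and write $(Q)$ for the case $\varepsilon=0$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$, while $\|\cdot\|_p$ is the norm of $L^p$. The mean of $w$ over a set $B$ is denoted by $\langle w\rangle_B$.

The resolvent $J=J_\varepsilon=(I+\varepsilon A)^{-1}$ satisfies
$$(G+\varepsilon)J=G,\qquad (G+\varepsilon)^{-1}=AJ=\varepsilon^{-1}(I-J).\tag{3.1}$$
Both $G$ and $J$ preserve non-negativity and map $L^\infty(\Omega)$ continuously into $C(\bar\Omega)$. For $N\le3$ they are compact from $L^2(\Omega)$ to $C(\bar\Omega)$, see [11]. By duality they act on the space $M(\bar\Omega)$ of finite signed measures.

The heat kernel of $A$ is at most $C\max(1,t^{-N/2})e^{-|x-y|^2/(Ct)}$, see [6, Theorem 3.2.9]. Since $J^j=\int_0^\infty t^{j-1}e^{-t}e^{-\varepsilon tA}dt$ for $j=1,2$, we obtain
$$|J^j\nu|\le k_\varepsilon*|\nu|\quad\forall\nu\in M(\bar\Omega),\qquad k_\varepsilon(x)=\varepsilon^{-N/2}k(x/\sqrt\varepsilon),\tag{3.2}$$
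where $k$ is integrable, radially decreasing and exponentially decaying. Moreover, $Gc=1$ and $J1=1-\varepsilon Jc$. It follows that $J\varphi\to\varphi$ uniformly for $\varphi\in C(\bar\Omega)$. By (3.1), $G$ is therefore injective on $M(\bar\Omega)$.

Throughout the paper we assume
$$\kappa>0,\qquad y_c\in C(\bar\Omega),\qquad y_d,u_d\in L^2(\Omega),\qquad u_d=G\sigma\ \text{ with }\sigma\in M(\bar\Omega).$$
This covers $u_d=0$ and both test problems of [10]. Large multiples of $c$ are feasible, so $(Q_\varepsilon)$ and $(Q)$ have unique solutions $u_\varepsilon$ and $\bar u$, with states $y_\varepsilon$ and $\bar y$. As $G+\varepsilon$ is invertible, there is a unique $\mu_\varepsilon\in L^2(\Omega)$ with
$$f'(u_\varepsilon)=(G+\varepsilon)\mu_\varepsilon,\qquad\mu_\varepsilon\ge0,\qquad\mu_\varepsilon\,(y_\varepsilon+\varepsilon u_\varepsilon-y_c)=0,\tag{3.3}$$
cf. [10, section 6]. Here $f'(u)=(\kappa+G^2)u-G\omega$ with $\omega=y_d+\kappa\sigma$. We put
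$$b=\bar y-y_c\ge0,\qquad e=u_\varepsilon-J\bar u,\qquad d=(G+\varepsilon)e=y_\varepsilon+\varepsilon u_\varepsilon-\bar y.$$
Feasibility and complementarity then read
$$\mu_\varepsilon\ge0,\qquad d+b\ge0,\qquad\mu_\varepsilon(d+b)=0.\tag{3.4}$$
For $N\le3$, the next lemma is essentially known [8, 10], and $\bar\mu$ is the usual multiplier of $(Q)$.

LEMMA 3.1. *As $\varepsilon\downarrow0$, we have $u_\varepsilon\to\bar u$ and $e\to0$ in $L^2(\Omega)$. The $\mu_\varepsilon$ converge weakly-\* in $M(\bar\Omega)$ to the unique measure $\bar\mu$ with $G\bar\mu=f'(\bar u)$. If $\bar\mu=g\,dx+\mu_s$ is its Lebesgue decomposition, then $gb=0$ a.e.*

*Proof:* By (3.1), $J\bar u$ is feasible for $(Q_\varepsilon)$, hence $f(u_\varepsilon)\le f(J\bar u)\to f(\bar u)$. Weak accumulation points of $u_\varepsilon$ are feasible for $(Q)$, so strong convexity gives $u_\varepsilon\to\bar u$. Next,
$$\|\mu_\varepsilon\|_1\le(\mu_\varepsilon,(G+\varepsilon)c)=(f'(u_\varepsilon),c)\le C.\tag{3.5}$$
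Every weak-\* accumulation point solves $G\bar\mu=f'(\bar u)$, which determines it.

Finally, $(\mu_\varepsilon,b)=-(\mu_\varepsilon,d)=-(f'(u_\varepsilon),e)\to0$. For $u\in C(\bar\Omega)$ we have
$$(\mu_\varepsilon,|Gu-y_c|)\le(\mu_\varepsilon,b)+(G\mu_\varepsilon,|u-\bar u|),$$
and $\|G\mu_\varepsilon\|\le\|f'(u_\varepsilon)\|$. Thus $\int g\,|Gu-y_c|\le C\|u-\bar u\|$. Letting $u\to\bar u$ and using Fatou's lemma, we find $\int gb=0$. ∎

LEMMA 3.2. *Let $a=Je$, $\zeta=Ga$, $s=Aa$ and $h=J^2(\bar\mu+\omega)-J\omega$. Then*
$$d=\zeta+2\varepsilon a+\varepsilon^2s,\qquad\mu_\varepsilon=h+\zeta+\kappa s,\tag{3.6}$$
$$\kappa\|e\|^2\le-(h,d).\tag{3.7}$$

*Proof:* The first identity follows from $e=a+\varepsilon s$. For the second one, apply $AJ$ to
$$(\kappa+G^2)e=(G+\varepsilon)\mu_\varepsilon+G\omega-JG(\bar\mu+\omega).$$
This gives $\mu_\varepsilon-h=AJ(\kappa+G^2)e=\kappa s+\zeta$. In particular, $h\in L^2(\Omega)$ and $(\mu_\varepsilon-h,d)=\kappa\|e\|^2+\|Ge\|^2$. Since $\mu_\varepsilon d\le0$ by (3.4), we obtain (3.7). ∎

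**4. A local decay estimate.** In this section we study a rescaled form of (3.4) and (3.6) on the unit ball $B_1$. Let $L=-\Delta+c$ with a measurable coefficient $0\le c\le1$, and let $0<\tau\le1$. Constants depend only on $N$ and on the cut-off function under consideration.

DEFINITION. *We call $(\zeta,a,s)$ a chain if $\zeta,a\in H^2(B_1)$, $L\zeta=a$ and $La=s$. Its displacement is $d=\zeta+2\tau a+\tau^2s$.*

LEMMA 4.1. *Let $n=N+3$, $R\le1$ and $\eta\in C_c^\infty(B_R)$ with $0\le\eta\le1$. Every chain satisfies*
$$\int\eta^{2n}\big(\tfrac12a^2+\tau^2s^2\big)\le\int\eta^{2n}\,s\,d+C\big(\|\zeta\|_{L^1(B_R)}^2+\tau\|a\|_{L^1(B_R)}^2\big).$$

*Proof:* All norms are taken over $B_R$. Let $j\ge N+2$ and $q=2+2/(j-2)$. The inequalities of Hölder and Sobolev give
$$\|\eta^{j-1}w\|\le\|w\|_1^{1/j}\|\eta^jw\|_q^{1-1/j},\qquad\|\eta^jw\|_q\le C\big(\|\eta^j\nabla w\|+\|\eta^{j-1}w\|\big).$$
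Hence, for every $\theta>0$,
$$\|\eta^{j-1}w\|\le\theta\|\eta^j\nabla w\|+C_\theta\|w\|_1.\tag{4.1}$$
Integration by parts and (4.1) yield, for $w\in H^2$,
$$\int\eta^{2j}wLw\ge\|\eta^j\nabla w\|^2-\tfrac12\int w^2\Delta(\eta^{2j})\ge\tfrac12\|\eta^j\nabla w\|^2-C\|w\|_1^2.\tag{4.2}$$
With $w=a$ and $j=n$, this shows $2\tau\int\eta^{2n}as\ge-C\tau\|a\|_1^2$.

Now put $X=\|\eta^na\|$, $Y=\|\eta^{n-1}\nabla\zeta\|$ and $Z=\|\eta^{n-2}\zeta\|$. With $w=\zeta$ and $j=n-1$, we get $Y^2\le2XZ+C\|\zeta\|_1^2$ and $Z\le\theta Y+C_\theta\|\zeta\|_1$. Thus $Y+Z\le\theta X+C_\theta\|\zeta\|_1$ for every $\theta>0$. Consequently,
$$\int\eta^{2n}\zeta s=\int a\,L(\eta^{2n}\zeta)\ge X^2-CX(Y+Z)\ge\tfrac12X^2-C\|\zeta\|_1^2.$$
Adding the three terms of $s\,d$ proves the claim. ∎

The next lemma is the main step. A positive multiplier density acts as an absorption term $|d|$, which dominates the quadratic energy of small solutions. This mechanism is familiar from energy methods for higher order free boundary problems, see Bernis [2]. Here, however, the perturbation is small only in $L^1$, which for $N\ge4$ does not control its energy. We therefore remove it first, together with a small part of the multiplier. The splitting is in the spirit of Calderón and Zygmund, with the multiplier itself as reference measure.

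LEMMA 4.2. *There are $\gamma_0\in(0,1]$ and $C_0\ge1$, depending only on $N$, with the following property. Let $(\zeta,a,s)$ be a chain, $h\in L^2(B_1)$, $\mu=h+s$, and let $E\subset B_1$ be measurable. Assume*
$$\mu\ge0,\quad\mu d\le0\ \text{ in }B_1,\qquad d\ge0\ \text{ in }E,\qquad\|h-1\|_1+|B_1\setminus E|\le\gamma,$$
*where $0<\gamma\le\gamma_0$. Put $\Phi_r=\|\zeta\|_{L^1(B_r)}+\|a\|_{L^1(B_r)}$. If $\Phi_1\le1$, then*
$$\Phi_{1/2}\le C_0\big(\Phi_1^2+\sqrt\tau\,\Phi_1+\gamma^{1/4}\big).$$

*Proof:* *Step 1: Splitting.* Let $D=B_{7/8}$, $\nu=\mu\chi_D$ and $F=|h-1|\chi_D$. For a cut-off function $\varphi$ we have $\int\varphi\mu=\int\varphi h+\int aL\varphi$, so $\|\nu\|_1\le C$. Define
$$U=\Big\{x\in D:\ \int_{B_t(x)}F\le\sqrt\gamma\int_{B_t(x)}\nu\quad\forall t>0\Big\},\qquad\nu_1=\nu\chi_U,\quad\nu_2=\nu-\nu_1.$$
For Radon measures $\alpha,\beta$ on $\mathbb R^N$, the set where $\sup_t\beta(B_t(x))/\alpha(B_t(x))>\lambda$ has $\alpha$-measure at most $C_N\beta(\mathbb R^N)/\lambda$. This is the Besicovitch maximal inequality [9, Theorem 2.19]. It gives $\|\nu_2\|_1\le C\sqrt\gamma$.

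Let $T$ be the solution operator of $L$ in $B_1$ with zero Dirichlet data, and let $K=(T+\tau)^2$. These operators are non-negative and uniformly bounded in $L^1(B_1)$. The kernel of $T$ lies between the Green functions of $-\Delta+1$ and $-\Delta$. By the classical bounds for these, the kernel of $T^j$, $j=1,2$, is bounded above and below on $D\times D$ by positive multiples of $\int_{|x-y|}^2t^{2j-N-1}dt$.

For $w\ge0$ vanishing outside $D$ and $x\in D$, the value $T^jw(x)$ is therefore comparable to $\int_0^2t^{2j-N-1}\int_{B_t(x)}w\;dt$. Also, $F\le\sqrt\gamma\,\nu$ a.e. in $U$ by Lebesgue's differentiation theorem. Hence
$$KF\le C_1\sqrt\gamma\,K\nu\quad\text{a.e. in }U.\tag{4.3}$$
We fix $\gamma_0$ such that $C_1\sqrt{\gamma_0}\le1/2$.

*Step 2: A modified chain.* Let $w=\nu_2+(1-h)\chi_D$, so that $\|w\|_1\le C\sqrt\gamma$. The functions
$$\tilde\zeta=\zeta-T^2w,\qquad\tilde a=a-Tw,\qquad\tilde s=s-w$$
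form a chain with displacement $\tilde d=d-Kw$. In $D$ we have $\tilde s=\nu_1-1$.

The functions $a_1=\tilde a-T\nu_1$ and $\zeta_1=\tilde\zeta-T^2\nu_1$ have $L^1$-norms at most $C$ and solve $La_1=-1$, $L\zeta_1=a_1$ in $D$. Interior estimates bound them uniformly in $B_{3/4}$. Thus
$$|\tilde d-K\nu_1|=|\zeta_1+2\tau a_1-\tau^2|\le C\quad\text{in }B_{3/4}.\tag{4.4}$$
At almost every point of $B_{3/4}$ with $\nu_1>0$, we have $d\le0$. There, (4.3) and (4.4) give
$$\tilde d\le-K\nu_2+KF\le C_1\sqrt\gamma\,K\nu_1\le C_1\sqrt\gamma\,(\tilde d+C),$$
so that $\tilde d\le C\sqrt\gamma$ at these points.

Furthermore, $\tilde d\ge-|Kw|$ in $E$, and $\tilde d\ge-C$ in $B_{3/4}$ by (4.4). The negative part therefore satisfies $\int_{B_{3/4}}\tilde d^-\le C\sqrt\gamma$. Since $\tilde s\tilde d+|\tilde d|=\nu_1\tilde d+2\tilde d^-$ in $D$, we conclude that
$$\int_{B_{3/4}}\big(\tilde s\tilde d+|\tilde d|\big)^+\le C\sqrt\gamma.\tag{4.5}$$

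*Step 3: Decay.* For $(r,R)=(5/8,3/4)$ and $(r,R)=(1/2,5/8)$, Lemma 4.1 and (4.5) imply
$$\int_{B_r}\big(\tilde a^2+\tau^2\tilde s^2+|\tilde d|\big)\le C\big(\|\tilde\zeta\|_{L^1(B_R)}^2+\tau\|\tilde a\|_{L^1(B_R)}^2+\sqrt\gamma\big).$$
Put $\Psi=\Phi_1+\gamma^{1/4}$. For the first pair, the right hand side is at most $C\Psi^2$. From $\tilde\zeta=\tilde d-2\tau\tilde a-\tau^2\tilde s$ we infer
$$\|\tilde\zeta\|_{L^1(B_{5/8})}\le C(\Psi^2+\tau\Psi).$$
The second pair now gives $\|\tilde a\|_{L^1(B_{1/2})}\le C(\Psi^2+\sqrt\tau\,\Psi+\gamma^{1/4})$. Returning to $\zeta$ and $a$ adds at most $C\sqrt\gamma$. ∎

**5. The pointwise limit.** Since $\varepsilon$ ranges over a continuum, we fix representatives by $\mu_\varepsilon(x)=\limsup_{\rho\downarrow0}\langle\mu_\varepsilon\rangle_{B_\rho(x)}$. This is the usual value if $\mu_\varepsilon$ is continuous.

THEOREM 5.1. *Under the assumptions of section 3, for almost every $x\in\Omega$ with $g(x)>0$,*
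$$\lim_{\varepsilon\downarrow0}\ \sup_{0<\rho\le\sqrt\varepsilon}\big\langle|\mu_\varepsilon-g(x)|\big\rangle_{B_\rho(x)}=0.$$
*In particular, $\mu_\varepsilon(x)\to g(x)$.*

*Proof:* By Lemma 3.1, almost every such $x$ is a density point of $E=\{b=0\}$. Let $g_0=g(x)$, and let $\omega_0$ be the value at $x$ of the density of the absolutely continuous part of $\omega$. For almost every $x$, the measure $\nu=|\bar\mu-g_0\,dx|+|\omega-\omega_0\,dx|$ satisfies $\nu(B_t(x))=o(t^N)$. We fix a point with these properties and take it as the origin.

*Step 1: The data.* Let $F_\varepsilon=|h/g_0-1|+\chi_{\Omega\setminus E}$, with $h$ from Lemma 3.2. We claim that
$$\langle F_\varepsilon\rangle_{B_\rho}\to0\quad\text{as }(\varepsilon,\rho)\to(0,0).\tag{5.1}$$
By (3.2), $|h-g_0|\le2k_\varepsilon*\nu+C\varepsilon$. The convolution of $k_\varepsilon$ with $\chi_{B_\rho}/|B_\rho|$ is radially decreasing and has integral $\|k\|_1$. Splitting $\nu$ at a radius $r\ge2\rho$, we obtain
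$$\langle k_\varepsilon*\nu\rangle_{B_\rho}\le\|k\|_1\sup_{t\le r}\frac{\nu(B_t)}{|B_t|}+\nu(\bar\Omega)\sup_{|y|\ge r/2}k_\varepsilon(y).$$
The first term is small for small $r$, and the second tends to zero for fixed $r$. This proves (5.1).

*Step 2: Radii larger than $\sqrt\varepsilon$.* For small $r$ and $y\in B_1$, put
$$\zeta_r(y)=\frac{\kappa\,\zeta(ry)}{g_0r^4},\quad a_r(y)=\frac{\kappa\,a(ry)}{g_0r^2},\quad s_r(y)=\frac{\kappa\,s(ry)}{g_0},\quad\tau=\frac\varepsilon{r^2}.$$
This is a chain for the coefficient $r^2c(ry)$, with displacement $\kappa d(ry)/(g_0r^4)$. By (3.6),
$$\hat\mu(y):=\mu_\varepsilon(ry)/g_0=h_r(y)+s_r(y),\qquad h_r(y)=h(ry)/g_0+r^4\zeta_r(y)/\kappa.$$
The sign conditions of Lemma 4.2 follow from (3.4). Let $\phi(r)=\|\zeta_r\|_{L^1(B_1)}+\|a_r\|_{L^1(B_1)}$ and $C_2=2^{N+4}C_0$. Then
$$\phi(r/2)\le C_2\big(\phi(r)^2+\sqrt\tau\,\phi(r)+\gamma^{1/4}\big),\tag{5.2}$$
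provided that $\phi(r)\le1$, $\tau\le1$ and
$$|B_1|\,\langle F_\varepsilon\rangle_{B_r}+r^4/\kappa\le\gamma\le\gamma_0.\tag{5.3}$$

Set $\tau_0=(3C_2)^{-2}$. Given $0<\delta\le(3C_2)^{-1}$, let $\gamma=\min\{\gamma_0,(\delta/(3C_2))^4\}$. By (5.1), there is $r_0$ such that (5.3) holds for all $r\le r_0$ and all small $\varepsilon$. Since $e\to0$ in $L^2(\Omega)$, we also have $\phi(r_0)\le\delta$ and $\varepsilon/r_0^2\le\tau_0$ for small $\varepsilon$.

By (5.2), $\phi(r)\le\delta$ implies $\phi(r/2)\le\delta$ as long as $\tau\le\tau_0$. Repeated halving thus leads to a radius $r\ge\sqrt\varepsilon$ with
$$\phi(r)\le\delta,\qquad\tau_0<\tau\le4\tau_0.$$

*Step 3: Smaller radii.* We keep this $r$ and put $W=|\zeta_r|+|a_r|$, $F(y)=F_\varepsilon(ry)$ and $b_r(y)=\kappa b(ry)/(g_0r^4)$. Constants now depend only on $N$. The conditions (3.4) are equivalent to
$$\hat\mu=\big(h_r-\tau^{-2}(\zeta_r+2\tau a_r+b_r)\big)^+.$$
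Distinguishing the cases $b_r=0$ and $b_r>0$, we find
$$|\hat\mu-1|+|s_r|\le C(W+F).\tag{5.4}$$
Kato's inequality $\Delta|w|\ge-|\Delta w|$ therefore gives $\Delta W\ge-C(W+F)$ in $B_1$. We test this with $(\rho^2-|y|^2)^+$ and use (5.3). For $M(\rho)=\langle W\rangle_{B_\rho}$, it follows that
$$M'(\rho)=\rho^{-1}\langle y\cdot\nabla W\rangle_{B_\rho}\ge-C\rho\,(M(\rho)+\gamma),\qquad0<\rho<1.$$
Gronwall's lemma yields $M(\rho)\le C(M(1)+\gamma)\le C\delta$. By (5.4), $\langle|\hat\mu-1|\rangle_{B_\rho}\le C\delta$ for all $\rho\le1$. As $\delta$ was arbitrary, the theorem follows. ∎

THEOREM 5.2. *Under the assumptions of section 3, the following holds as $\varepsilon\downarrow0$.*

*(i) $(g-\mu_\varepsilon)^+\to0$ in $L^1(\Omega)$, and $|\mu_\varepsilon-g|\to\mu_s$ weakly-\* in $M(\bar\Omega)$. In particular, $\|\mu_\varepsilon-g\|_1\to\mu_s(\bar\Omega)$.*

*(ii) $\mu_\varepsilon\to g$ in $L^1(K)$ for every compact $K\subset\bar\Omega$ with $\mu_s(K)=0$, and in measure on $\Omega$.*

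*(iii) $\mu_\varepsilon$ converges in $L^1(\Omega)$ if and only if $\bar\mu\in L^1(\Omega)$.*

*Proof:* We have $0\le(g-\mu_\varepsilon)^+\le g$, so Theorem 5.1 and dominated convergence give the first claim. The identity $|\mu_\varepsilon-g|=\mu_\varepsilon-g+2(g-\mu_\varepsilon)^+$ and Lemma 3.1 complete (i).

For compact $K$, (i) implies $\limsup\int_K|\mu_\varepsilon-g|\le\mu_s(K)$. Since $\mu_s$ is singular, there are compact sets with $\mu_s(K)=0$ and $|\Omega\setminus K|$ arbitrarily small. This proves (ii). Finally, (iii) follows from (i), since an $L^1$-limit must equal $\bar\mu$. ∎

REMARK 5.3. *Let $N\le3$ and let $u_d$ be bounded below. Then $y_\varepsilon\to\bar y$ uniformly, and $u_\varepsilon\ge-C$ by (3.3). Hence $\mu_\varepsilon$ vanishes on each compact subset of $\{b>0\}$ for small $\varepsilon$. If $\{b=0,\ g=0\}$ is a null set, we thus have $\mu_\varepsilon\to g$ a.e. in $\Omega$. In general, we claim only convergence in measure on $\{g=0\}$.*

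**6. A problem with control constraints.** We now add the constraint $u\ge0$ to $(Q)$ and $(Q_\varepsilon)$ and take $u_d=0$. This is problem (P1) of [10], and we keep our notation for its solutions. By [10, Theorems 4.1 and 5.3], $u_\varepsilon\to\bar u$ in $L^2(\Omega)$, and there are non-negative $\mu_\varepsilon,\lambda_\varepsilon\in L^2(\Omega)$ satisfying (3.4) and
$$f'(u_\varepsilon)=(G+\varepsilon)\mu_\varepsilon+\lambda_\varepsilon,\qquad\lambda_\varepsilon u_\varepsilon=0.$$
Testing with $c$ again bounds $\|\mu_\varepsilon\|_1$.

THEOREM 6.1. *Let $N\le3$, and let $\mu_\varepsilon\to\bar\mu=g\,dx+\mu_s$ weakly-\* along a sequence $\varepsilon\downarrow0$. Along this sequence, $\mu_\varepsilon\to g$ a.e. on $\{\bar u>0,\ g>0\}$ and in measure on $\{\bar u>0\}$.*

*Proof:* Both $G\mu_\varepsilon$ and $\lambda_\varepsilon$ lie between $0$ and $f'(u_\varepsilon)$. They therefore converge weakly in $L^2(\Omega)$ to $G\bar\mu$ and $\bar\lambda=f'(\bar u)-G\bar\mu$, and $\bar\lambda\bar u=0$. From $(\mu_\varepsilon,b)\le\|\mu_\varepsilon\|_1\|y_\varepsilon-\bar y\|_\infty\to0$ we get $gb=0$.

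For fixed $t>0$, we have $J_tG\mu_\varepsilon\le G\mu_\varepsilon$ by (3.1). Thus
$$\kappa u_\varepsilon\ge J_tG\mu_\varepsilon-G(y_\varepsilon-y_d)\to q_t:=J_tG\bar\mu-G(\bar y-y_d)\quad\text{in }C(\bar\Omega).$$
As $t\downarrow0$, $q_t\to\kappa\bar u-\bar\lambda$ in $L^2(\Omega)$. For almost every $x$ with $\bar u(x)>0$, some $q_t(x)$ is therefore positive. On a fixed neighborhood of such a point, $u_\varepsilon>0$ for small $\varepsilon$, so $\lambda_\varepsilon=\bar\lambda=0$ there.

The identities (3.6) remain valid if $h$ is replaced by $h-\varepsilon^{-1}(I-J)(\lambda_\varepsilon-J\bar\lambda)$. By (3.2) and the exponential decay of $k$, the new term tends to zero uniformly on a smaller neighborhood. Hence (5.1) holds, and the proof of Theorem 5.1 applies.

For compact $K\subset\{\bar u>0\}$ with $\mu_s(K)=0$, we now have $\int_K(g-\mu_\varepsilon)^+\to0$ and $\limsup\int_K(\mu_\varepsilon-g)\le0$. Convergence in measure follows as before. ∎

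REMARK 6.2. *The restriction to $\{\bar u>0\}$ cannot be dropped. For $c=1$, $y_c=0$ and $y_d=-1$, we have $u_\varepsilon=0$, and every function with values in $[0,1/2]$ is a multiplier $\mu_\varepsilon$. In particular, the uniqueness asserted at the end of the proof of Theorem 4.1 in the preprint version of [10] does not hold in general.*

**7. Convergence in $L^p$.** We return to $(Q)$. Theorem 5.2 suggests that $\mu_\varepsilon$ might converge in every space $L^p$ that contains $\bar\mu$. This is false for every $p>1$.

THEOREM 7.1. *(i) If $\bar\mu\in L^1(\Omega)$, then $\mu_\varepsilon\to\bar\mu$ in $L^1(\Omega)$.*

*(ii) If $\bar\mu\in L^2(\Omega)$ and $\sigma\in L^2(\Omega)$, then $\mu_\varepsilon$ is bounded in $L^2(\Omega)$ and converges to $\bar\mu$ in $L^q(\Omega)$ for $1\le q<2$.*

*(iii) For every $N$ and every $p\in(1,\infty]$, there is a problem on $(0,1)^N$ with $c=\kappa=1$, $u_d=0$, constant $y_d$ and continuous $y_c$, for which $\bar\mu\in L^p$ but $\mu_\varepsilon$ does not converge in $L^p$. If $p\ne2$, it can be chosen such that $\limsup_{\varepsilon\downarrow0}\|\mu_\varepsilon\|_p=\infty$.*

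*Proof:* Part (i) is contained in Theorem 5.2. For (ii), note that $gd\ge0$, $(I-J)d=\varepsilon e$ and $g-h=(I-J)\big((I+J)g+J\omega\big)$. By (3.7),
$$\kappa\|e\|^2\le(g-h,d)\le\varepsilon\,(2\|g\|+\|\omega\|)\,\|e\|.$$
Since $\|s\|\le\|e\|/\varepsilon$, (3.6) bounds $\|\mu_\varepsilon\|$. Interpolation with (i) gives convergence in $L^q$.

Part (iii) follows from the two examples below. Both are posed on $\Omega=(0,1)$ with $c=\kappa=1$ and $u_d=0$. They carry over to the cube by extending all functions constantly in $x_2,\dots,x_N$. ∎

**7.1. Example 1: $p\ge2$.** Let $y_d=-2$ and $y_c=-1-|x-\frac12|^{1/2}$. Then $\bar u=\bar y=-1$, $\bar\mu=0$ and $b=|x-\frac12|^{1/2}$. For $w=u_\varepsilon-\bar u$, the optimality system reads
$$(I+G^2)w=(G+\varepsilon)\mu_\varepsilon,\qquad(G+\varepsilon)w\ge\varepsilon-b,$$
with equality where $\mu_\varepsilon>0$. Testing the equation with $w$ and with $1$ gives $\|w\|^2\le\varepsilon\|\mu_\varepsilon\|_1$ and $\|\mu_\varepsilon\|_1\le2\|w\|$. Hence $\|w\|\le2\varepsilon$.

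Averaging the inequality over the interval $\{b\le\varepsilon/2\}$, which has length $\varepsilon^2/2$, we get $\varepsilon/2\le C\|w\|$. Consequently, $\|\mu_\varepsilon\|_1\ge\varepsilon/C$.

Moreover, $|Gw|\le C\varepsilon$ and $w\ge-G^2w\ge-C\varepsilon$. Thus $b\le C\varepsilon$ wherever $\mu_\varepsilon>0$, and this set has measure at most $C\varepsilon^2$. Hölder's inequality yields
$$\|\mu_\varepsilon\|_p\ge C^{-1}\varepsilon^{2/p-1}.$$
This stays away from zero for $p=2$ and is unbounded for $p>2$.

**7.2. Example 2: $1<p<2$.** Let $y_d=0$. We call $(g,b)\in L^p(0,1)\times C[0,1]$ *admissible* if $g,b\ge0$ and $gb=0$. For such a pair we set
$$\bar u=(I+G^2)^{-1}Gg,\qquad y_c=G\bar u-b.$$
Then $\bar u$ solves $(Q)$ with $\bar\mu=g$, and $h=J^2g$ in Lemma 3.2. The multiplier $\mu_\varepsilon$ minimizes the strongly convex functional $\frac12((G+\varepsilon)^2(I+G^2)^{-1}\mu,\mu)-(y_c,\mu)$ over $\mu\ge0$. For fixed $\varepsilon$, it therefore depends continuously in $L^2$ on $(g,b)$.

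The construction is a lever. The regularization releases a small mass at the end of a long arm, and a much larger mass at the end of a short arm has to balance it.

LEMMA 7.2. *Let $(g_0,b_0)$ be admissible with $g_0\in L^2$. Let $S\subset(0,1)$ be a closed interval with $g_0=b_0=0$ on $S$ and $g_0=1$ on an adjacent interval on each side. Then there are a sequence $\varepsilon\downarrow0$ and admissible pairs $(g,b)$, depending on $\varepsilon$, such that $g\in L^2$, $(g,b)=(g_0,b_0)$ outside $S$, $(g,b)\to(g_0,b_0)$ in $L^p\times C$, and $\|\mu_\varepsilon\|_p\to\infty$.*

*Proof:* Let $x_2$ be the midpoint of $S$. On $D(A)$ we use the inner product $[v,w]=(Av,Aw)+(v,w)$. Let $V$ be the subspace of functions that vanish at $x_2$ and outside $S$. Define $\psi\in V$ by $[\psi,w]=w'(x_2)$ for all $w\in V$. As $\psi'(x_2)=[\psi,\psi]>0$, there is $x_1>x_2$ with $\psi(x_1)>0$.

Fix $\beta>0$ with $\beta(2p-1)<2-p$, and put
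$$\rho=|\log\varepsilon|^{-1},\quad m=\varepsilon^{2-2/p}\rho^\beta,\quad\ell_1=\varepsilon^2\rho^\beta,\quad\ell_2=\varepsilon,\quad\ell_3=\varepsilon^2\rho^{-2-\beta}.$$
Notice that $\varepsilon=o(m)$ and $m=o(\rho)$. Let $S_1,S_2,S_3$ be the closed intervals of lengths $\ell_1,\ell_2,\ell_3$ centered at $x_1$, $x_2$, $x_2+\rho$. Let $Z$ be their union with $[0,1]\setminus S$. We define
$$g_1=\frac m{\ell_1}\chi_{S_1},\qquad g_2=\frac m{\rho^2\ell_2}\chi_{S_2},\qquad g=g_0+g_1+g_2,$$
$$b=b_0+\rho\min\{1,\operatorname{dist}(\cdot,Z)/\ell_1\}.$$
For small $\varepsilon$, this pair is admissible. Moreover, $\|g_1\|_p^p=\rho^\beta\to0$, $\|g_2\|_p=\varepsilon^{1-1/p}\rho^{\beta-2}\to0$ and $\varepsilon\|g_0+g_2\|=o(m)$.

*Step 1: The displacement.* We have $J^2d=\zeta=d-\varepsilon(I+J)e$ and $\|\zeta\|_\infty\le C\|e\|$. Thus (3.7) gives
$$\|e\|^2+(g_0+g_2,d)\le\big(2\varepsilon\|g_0+g_2\|+Cm\big)\|e\|.$$
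Since $d\ge0$ where $b=0$, it follows that
$$\|e\|\le Cm,\qquad0\le(g_0,d)\le Cm^2,\qquad0\le\langle d\rangle_{S_2}\le Cm\rho^2,\qquad\langle d\rangle_{S_3}\ge0.$$
Let $z=Ge$, so that $d=z+\varepsilon e$. Along a sequence, $z/m$ converges to some $w$, weakly in $H^2$ and strongly in $C^1$. The bound on $(g_0,d)$ shows that $w=0$ on the two intervals adjacent to $S$.

For $i=2,3$, we have $\varepsilon\langle|e|\rangle_{S_i}\le Cm\varepsilon\ell_i^{-1/2}=o(m\rho)$ and $\ell_i=o(\rho)$. Hence $z(x_2)=o(m\rho)$ and $z(x_2+\rho)\ge-o(m\rho)$. We conclude that $w\chi_S\in V$ and $[\psi,w]=w'(x_2)\ge0$.

*Step 2: Balance of moments.* By (3.6),
$$m^{-1}(\mu_\varepsilon-h,\psi)=[z/m,J\psi]\to[w,\psi]\ge0.$$
Furthermore, $\|J^2\psi-\psi\|\le C\varepsilon$ and $J^2\psi\to\psi$ uniformly. Together with $(g_0,\psi)=0$ and $|(g_2,\psi)|\le Cm\rho^{-2}\varepsilon$, this gives $(h,\psi)=m\psi(x_1)+o(m)$. Therefore,
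$$(\mu_\varepsilon,\psi)\ge m\psi(x_1)-o(m).\tag{7.1}$$

*Step 3: Location of the mass.* On non-negative functions, $\varepsilon J\le G$ by (3.1), and $G$ maps $L^1(0,1)$ into $L^\infty(0,1)$. Thus $\varepsilon h\le C$ and $\varepsilon J^2g_1\le Cm$. In particular, $\varepsilon\|h\|\le Cm$. From (3.5) and (3.6) we obtain $\|\mu_\varepsilon\|_1\le C$ and $\|\mu_\varepsilon\|\le Cm/\varepsilon$. Using $\varepsilon a=z-\zeta$, we also get
$$d=2z-\zeta+\varepsilon^2(\mu_\varepsilon-h-\zeta)\ge-Cm.$$
Where $\mu_\varepsilon>0$, we have $b=-d\le Cm<\rho$. Hence $\mu_\varepsilon$ vanishes outside the $\ell_1$-neighborhood of $Z$.

Near $S_2$ and the endpoints of $S$, we have $|\psi|\le C\varepsilon$, so these parts contribute $o(m)$ to (7.1). The part near $S_1$ contributes at most $C\sqrt{\ell_1}\,m/\varepsilon=o(m)$. Near $S_3$ we have $|\psi|\le C\rho$. Consequently, $\mu_\varepsilon$ has mass at least $m/(C\rho)$ on an interval of length at most $3\ell_3$, and
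$$\|\mu_\varepsilon\|_p^p\ge C^{-1}(m/\rho)^p\,\ell_3^{1-p}=C^{-1}\rho^{\,p-2+\beta(2p-1)}\to\infty.\qquad∎$$

To obtain fixed data, start with $b=0$, with $g=0$ on the intervals $[4^{-j},2\cdot4^{-j}]$, $j\ge1$, and with $g=1$ elsewhere. Apply Lemma 7.2 to these intervals one after another. In step $j$, choose $\varepsilon_j<1/j$ so small that:

- the pair changes by at most $2^{-j}$ in $L^p\times C$;
- each of $\mu_{\varepsilon_1},\dots,\mu_{\varepsilon_{j-1}}$ changes by at most $2^{-j}$ in $L^2$;
- $\|\mu_{\varepsilon_j}\|_p\ge j$.

The limit pair is admissible. For the associated problem, $\bar\mu\in L^p(0,1)$ and $\|\mu_{\varepsilon_j}\|_p\ge j-1$ for all $j$.
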